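# A Short Proof that Deep Linear Networks can Benignly Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the excess risk bound of Chatterji and Long for deep linear networks trained to interpolation by gradient flow. The original argument imports separate analyses of the bias and the variance of the minimum $\ell_2$-norm interpolant, and a concentration theorem for sample covariance operators. Ours rests on one deterministic inequality, and takes from the literature only the Hanson–Wright inequality and a net of the sphere. We obtain the theorem in full, with a slightly smaller variance term. We also prove a variant of their bound for random initialization, in which the additional risk vanishes as the width grows.

## 1 Introduction

Neural networks can fit noisy labels exactly and still predict well [Zha+17]. This behavior, called benign overfitting, is best understood in linear regression. There the risk of the minimum $\ell_2$-norm interpolant is governed by effective ranks of the covariance matrix $\Sigma$ [BLLT20, TB20]. Chatterji and Long [CL23] extended this theory to linear networks of any depth. Their main theorem (their Theorem 3.1) bounds the risk of an interpolating network by a bias term, a variance term, and a term for the part of the network's linear map that is orthogonal to the data.

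Much of the work behind that theorem is done in three cited results. The variance bound of [BLLT20] removes one eigendirection at a time with the Sherman–Morrison formula and controls the resulting Gram matrices. The bias bound comes from a separate analysis in [CLB22]. The norm of the data matrix $X$ is bounded using a theorem of Koltchinskii and Lounici [KL17].

In this paper we prove the theorem without these results. The key point is that, with high probability, every matrix $D$ satisfies
$$
\|\Sigma^{1/2}D\|^2\le \frac{4\|XD\|^2+7s_k\|D\|^2}{n},
$$
where $n$ is the sample size and $s_k$ is the sum of all but the top $k$ eigenvalues of $\Sigma$. Given two standard singular value estimates, this is an application of the triangle inequality.

When $XD=0$, the inequality bounds both the bias and the extra term due to the network. On the row span of $X$, it shows that the map from the noise to the prediction error has squared operator norm $O(1/n)$. The top $k$ directions of this map form a matrix of rank at most $k$, so they contribute $O(k/n)$ to the variance. This rank count replaces the Sherman–Morrison calculation.

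The closest precedent is due to Chinot and Lerasle [ChLe20]. They prove an inequality of the same kind for Gaussian data by empirical process methods. They apply it to the whole error vector, which leaves a noise term that does not tend to zero.

Our second result concerns randomly initialized networks. It recovers the spiked covariance corollary of [CL23]. It is a variant of their Theorem 3.2 and does not cover all of that theorem's stated range; Section 3.2 gives the comparison.

**Organization.** Section 2 fixes the setting and Section 3 states the results. Section 4 contains the entire proof of the main theorem. Sections 5 and 6 treat random initialization, and Section 7 is a discussion. Appendix A records further sources, and Appendix B completes one case of the second result.

## 2 Preliminaries

We work in the setting of [CL23]. Our references to that paper follow its arXiv version.

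### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their inner products, and $\|\cdot\|_{op}$ for the operator norm. A random scalar, vector or matrix $Z$ is *$v$-sub-Gaussian* if $\mathbb E\exp\langle\Phi,Z\rangle\le\exp(v\|\Phi\|^2/2)$ for all $\Phi$. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the constants $c_x$, $c_y$ and $b$ below.

### 2.2 Setting

The $n$ training examples form the rows of $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times q}$, where $d>n$. For a fresh example $(x,y)$, let $\Sigma=\mathbb E[x^\top x]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix a minimizer $\Theta^\star$ of $\mathbb E\|y-x\Theta\|^2$, and put $\Omega=Y-X\Theta^\star$.

**Definition 2.1.** For $j\ge0$ let
$$
s_j=\sum_{i>j}\lambda_i,\qquad r_j=\frac{s_j}{\lambda_{j+1}},\qquad R_j=\frac{s_j^2}{\sum_{i>j}\lambda_i^2}.
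$$
Fix a sufficiently large constant $b$. Let $k$ be the least $j$ with $r_j\ge bn$, or $\infty$ if there is none.

**Assumptions.**

- (A.1) The examples are i.i.d.
- (A.2) Both $x$ and $y$ have mean zero.
- (A.3) We have $x^\top=\Sigma^{1/2}u$, where the coordinates of $u$ are independent and $c_x$-sub-Gaussian with variance one.
- (A.4) Given $x$, the noise $y-x\Theta^\star$ is $c_y$-sub-Gaussian.

The fifth assumption of [CL23], an almost sure rank condition, will not be needed.

By (A.1) and (A.3), $X=U\Sigma^{1/2}$ for a matrix $U$ with independent entries. By (A.1) and (A.4), $\Omega$ is $c_y$-sub-Gaussian given $X$. Since $\mathbb E[y\mid x]=x\Theta^\star$, the excess risk is
$$
\mathsf{Risk}(\Theta):=\mathbb E_{x,y}\left[\|y-x\Theta\|^2-\|y-x\Theta^\star\|^2\right]=\|\Sigma^{1/2}(\Theta-\Theta^\star)\|^2 .
$$

### 2.3 Deep Linear Models

A network of depth $L\ge2$ and width $m$ has weights $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{q\times m}$. It computes $\Theta=(W_L\cdots W_1)^\top$ and is trained by gradient flow on $\mathcal L(\Theta)=\|X\Theta-Y\|^2$. Put $A_j=W_L\cdots W_{j+1}$ and $B_j=W_{j-1}\cdots W_1$, where empty products are identities. The flow is
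$$
\dot W_j=-A_j^\top\Gamma B_j^\top,\qquad\text{where }\Gamma=2(X\Theta-Y)^\top X. \tag{1}
$$
We mark time by a superscript $(t)$ when needed.

**Definition 2.2.** Training is *perpetually $\Lambda$ bounded* if $\prod_{j\in S}\|W_j^{(t)}\|_{op}\le\Lambda$ for every $t\ge 0$ and every set $S$ of layers.

**Definition 2.3.** Under *random initialization* with scales $\alpha$ and $\beta$, the middle layers start at $I_m$. The entries of $W_1^{(0)}$ are $\mathsf N(0,\alpha^2/m)$ and those of $W_L^{(0)}$ are $\mathsf N(0,\beta^2/m)$, independent of one another and of the data.

The definition in [CL23] omits the factors $1/m$. Their proofs use them, since they take the initial singular values to be of order $\alpha$ and $\beta$.

### 2.4 The Minimum $\ell_2$-norm Interpolant

Let $P_X$ be the orthogonal projection onto the row span of $X$, and let $P_\perp=I-P_X$. Write $\Theta_X=P_X\Theta$ and $\Theta_{X^\perp}=P_\perp\Theta$. On the events we consider, $XX^\top$ is invertible. Then $X^\dagger=X^\top(XX^\top)^{-1}$ satisfies $XX^\dagger=I$ and $X^\dagger X=P_X$, and the minimum $\ell_2$-norm interpolant is $\Theta_{\ell_2}=X^\dagger Y$.

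If $X\Theta=Y$, then $\Theta_X=X^\dagger Y=P_X\Theta^\star+X^\dagger\Omega$. Hence $\Theta-\Theta^\star=-P_\perp\Theta^\star+X^\dagger\Omega+\Theta_{X^\perp}$, and
$$
\mathsf{Risk}(\Theta)\le
\underbrace{3\|\Sigma^{1/2}P_\perp\Theta^\star\|^2}_{\mathsf{Bias}(\Theta_{\ell_2})}
+\underbrace{3\|\Sigma^{1/2}X^\dagger\Omega\|^2}_{\mathsf{Variance}(\Theta_{\ell_2})}
+\underbrace{3\|\Sigma^{1/2}\Theta_{X^\perp}\|^2}_{\Xi}. \tag{2}
$$
As observed in [CL23], the first two terms are the same for every interpolator.

## 3 Main Results

We first state the general bound, and then turn to random initialization.

### 3.1 Excess Risk Bound for Deep Linear Models

**Theorem 3.1.** *Under (A.1)–(A.4) there is a constant $c$ with the following property. Let $0<\delta<1/2$ and $n\ge c\max\{r_0,k,\log(1/\delta)\}$. With probability at least $1-4\delta$,*
$$
\mathsf{Bias}(\Theta_{\ell_2})\le\frac{cs_k}{n}\|\Theta^\star\|^2,\qquad
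\mathsf{Variance}(\Theta_{\ell_2})\le c\,\bigl(q+\log(1/\delta)\bigr)\left(\frac kn+\frac n{R_k}\right).
$$
*On the same event, consider any depth $L\ge2$ and any perpetually $\Lambda$ bounded training process with $\Theta^{(t)}\to\Theta$ and $\mathcal L(\Theta^{(t)})\to0$. Its limit satisfies (2), with*
$$
\Xi\le\frac{21s_k}{n}\|\Theta_{X^\perp}\|^2\le\frac{cs_k}{n}\left[\|\Theta^{(0)}_{X^\perp}\|+L\Lambda^2\sqrt{\lambda_1n}\int_0^\infty\sqrt{\mathcal L(\Theta^{(t)})}\,\mathrm dt\right]^2 .
$$

Since $q+\log(1/\delta)\le3q\log(q/\delta)$, this contains Theorem 3.1 of [CL23]. (The decomposition is displayed there with an equals sign, and proved as an upper bound.)

### 3.2 Excess Risk Bound under Random Initialization

**Theorem 3.2.** *Under (A.1)–(A.4) there is a constant $c$ with the following property. Let $0<\delta<1/2$, $n\ge c\max\{r_0,k,\log(1/\delta)\}$, $m\ge c(d+q+\log(1/\delta))$ and $\beta\ge1$. Suppose that either*

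- *(a) $\alpha\le1/2$, or*
- *(b) $\alpha\le1$, $\ \beta^2\ge cL^2n(\lambda_1\|\Theta^\star\|^2+q)/s_k$ and $m\ge cL^2\alpha^2qns_0\log(1/\delta)/s_k$.*

*Then, with probability at least $1-c\delta$, gradient flow from random initialization converges to an interpolator, the bias and variance bounds of Theorem 3.1 hold, and*
$$
\Xi\le\frac{c\alpha^2}{m}\Bigl[q\beta^2s_k+L\bigl(s_k\|\Theta^\star\|^2+qn\bigr)\Bigr]. \tag{3}
$$

The risk bound in Theorem 3.2 of [CL23] is the sum of the bias and variance bounds, the term $c\alpha^2\beta^2qs_k/n$, and further nonnegative terms. Our theorem implies that bound in two regimes.

First, suppose that $\alpha\le\min\{1/2,\sqrt{m/(dL)}\}$. Since $n\le d$ and $R_k\le d$, the second term of (3) is at most $c(s_k\|\Theta^\star\|^2/n+qn/R_k)$, which the bias and variance bounds absorb. Here their distribution-dependent conditions on $\beta$ and $m$ are unnecessary.

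Second, suppose that (b) holds. Since $s_k\le\lambda_1n$, the bound (3) reduces to $\Xi\le c\alpha^2\beta^2qs_k/m$.

We do not claim their Theorem 3.2 in the rest of its stated range, and its convergence proof appears to need a correction. Their Appendix B uses $\|\nabla_{W_j}\mathcal L\|^2\le2e\|X\|_{op}^2\mathcal L$. For $j=1$ and $t=0$, the left side is at least $\beta^2\sigma_{\min}^2(X)\mathcal L$, so a factor of order $\beta^2$ is missing. With that factor restored, their lower bound on $\beta$ is squared, and their width condition loses its factor $\beta^{-2}$. The resulting hypotheses imply (b).

For a spiked covariance we obtain Corollary 3.4 of [CL23], with explicit scales.

**Corollary 3.3.** *Under (A.1)–(A.4) there is a constant $c$ with the following property. Suppose that $\Sigma$ has $k\ge1$ eigenvalues equal to $1$ and the rest equal to $\varepsilon\in(0,1)$. Let $0<\delta<1/2$, $d\ge cn$, $n\ge c\max\{k+\varepsilon d,\log(1/\delta)\}$ and $m\ge c(d+q+\log(1/\delta))$. With $\alpha=1/(2\sqrt L)$ and $\beta=1$, the trained network satisfies*
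$$
\mathsf{Risk}(\Theta)\le c\left[\frac{\varepsilon d\|\Theta^\star\|^2}{n}+\bigl(q+\log(1/\delta)\bigr)\left(\frac kn+\frac nd\right)\right]
$$
*with probability at least $1-c\delta$.*

## 4 Proof of Theorem 3.1

We assume the hypotheses of the theorem throughout this section, and quote two standard facts.

- **Hanson–Wright inequality** [RV13, Theorem 1.1]. Let $z$ have independent $c_x$-sub-Gaussian coordinates of variance one. For every square matrix $Q\neq0$ and every $\eta>0$,
$$
\mathbb P\bigl[|z^\top Qz-\operatorname{Tr}Q|>\eta\bigr]\le2\exp\left(-\frac1c\min\left\{\frac{\eta^2}{\|Q\|^2},\frac{\eta}{\|Q\|_{op}}\right\}\right).
$$
- **Nets** [Ver10, Lemmas 5.2 and 5.4]. The unit sphere of a $p$-dimensional Euclidean space has a subset $\mathcal N$ of size at most $9^p$ such that $\sup_{\|w\|=1}|f(w)|\le2\max_{w\in\mathcal N}|f(w)|$ for every quadratic form $f$.

All that we need to know about $X$ follows from one familiar consequence of these facts.

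**Lemma 4.1.** *There is a constant $c_0\ge1$, depending only on $c_x$, with the following property. Let $Z$ have independent $c_x$-sub-Gaussian entries of variance one. Fix a subspace $V$ of dimension $p$ and a matrix $A$ with $\|A\|^2/\|A\|_{op}^2\ge c_0(p+\log(1/\delta))$. With probability at least $1-\delta$,*
$$
\tfrac12\|A\|^2\|w\|^2\le\|AZw\|^2\le\tfrac32\|A\|^2\|w\|^2\qquad\text{for all }w\in V .
$$

**Proof.** We may assume $p\ge1$. Let $f(w)=\|AZw\|^2-\|A\|^2\|w\|^2$. For a fixed unit vector $w$, the coordinates of $Zw$ are independent and $c_x$-sub-Gaussian with variance one. Apply Hanson–Wright with $Q=A^\top A$, noting that $\|Q\|\le\|A\|\|A\|_{op}$. This gives
$$
\mathbb P\bigl[|f(w)|>\|A\|^2/4\bigr]\le2\exp\bigl(-\|A\|^2/(c\|A\|_{op}^2)\bigr).
$$
A union bound over the net of the unit sphere of $V$ finishes the proof. ∎

Write $\Sigma=\Sigma_{\le k}+\Sigma_{>k}$, where $\Sigma_{\le k}$ keeps the top $k$ terms of a spectral decomposition. Put $X_{\le k}=U\Sigma_{\le k}^{1/2}$ and $X_{>k}=U\Sigma_{>k}^{1/2}$, so that $X=X_{\le k}+X_{>k}$. Any $b\ge2c_0$ will do in Definition 2.1.

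**Lemma 4.2.** *With probability at least $1-3\delta$,*
$$
\tfrac n2\Sigma_{\le k}\preceq X_{\le k}^\top X_{\le k}\preceq\tfrac{3n}2\Sigma_{\le k},\qquad
\tfrac{s_k}2I\preceq X_{>k}X_{>k}^\top\preceq\tfrac{3s_k}2I,\qquad
\|U\Sigma_{>k}\|^2\le\frac{3ns_k^2}{2R_k}. \tag{4}
$$

**Proof.** The three claims are the following three cases of Lemma 4.1.

1. Take $Z=U$, $A=I_n$, and $V$ the range of $\Sigma_{\le k}$. The ratio $\|A\|^2/\|A\|_{op}^2$ is $n$, and $p=k$.
2. Take $Z=U^\top$, $A=\Sigma_{>k}^{1/2}$ and $V=\mathbb R^n$. The ratio is $r_k\ge2c_0n$, and $p=n\ge\log(1/\delta)$.
3. Let $Z$ be the single column obtained by stacking the rows of $U$, and let $A$ be block diagonal with $n$ copies of $\Sigma_{>k}$. The ratio is at least $n$, and $p=1$. ∎

We call $X$ *good* if (4) holds. Note that $XX^\top=X_{\le k}X_{\le k}^\top+X_{>k}X_{>k}^\top$ and $s_k\le r_0\lambda_1\le n\lambda_1$. So a good $X$ satisfies
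$$
\tfrac{s_k}{2}I\preceq XX^\top\preceq3\lambda_1nI. \tag{5}
$$
The next two lemmas are deterministic, and they are the core of the argument.

**Lemma 4.3.** *If $X$ is good, then every matrix $D$ with $d$ rows satisfies*
$$
\|\Sigma^{1/2}D\|^2\le\frac{4\|XD\|^2+7s_k\|D\|^2}{n}.
$$

**Proof.** By (4),
$$
\|\Sigma_{\le k}^{1/2}D\|^2\le\frac2n\|XD-X_{>k}D\|^2\le\frac{4\|XD\|^2+6s_k\|D\|^2}{n}.
$$
Now add $\|\Sigma_{>k}^{1/2}D\|^2\le\lambda_{k+1}\|D\|^2\le(s_k/n)\|D\|^2$. ∎

**Lemma 4.4.** *If $X$ is good, then $\|\Sigma^{1/2}X^\dagger\|^2\le18k/n+6n/R_k$.*

**Proof.** For a unit vector $w$, the vector $D=X^\dagger w$ has $\|XD\|=1$ and, by (5), $\|D\|^2\le2/s_k$. Lemma 4.3 therefore gives $\|\Sigma^{1/2}X^\dagger\|_{op}^2\le18/n$. Since $\Sigma_{\le k}^{1/2}X^\dagger$ has rank at most $k$,
$$
\|\Sigma_{\le k}^{1/2}X^\dagger\|^2\le k\,\|\Sigma^{1/2}X^\dagger\|_{op}^2\le\frac{18k}{n}.
$$
For the other directions, (4) and (5) give
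$$
\|\Sigma_{>k}^{1/2}X^\dagger\|^2=\|\Sigma_{>k}U^\top(XX^\top)^{-1}\|^2\le\frac{3ns_k^2}{2R_k}\cdot\frac4{s_k^2}=\frac{6n}{R_k}.
$$
Adding the two bounds proves the lemma. ∎

To handle the noise we use a form of the inequality of Hsu, Kakade and Zhang [HKZ12], and include their argument.

**Lemma 4.5.** *Let $Z$ be a $v$-sub-Gaussian matrix, and fix matrices $A$ and $B$. With probability at least $1-\delta$,*
$$
\|AZB\|^2\le2v\|A\|^2\|B\|^2+4v\|A\|_{op}^2\|B\|_{op}^2\log(1/\delta).
$$

**Proof.** We may assume that $v$, $A$ and $B$ are nonzero. Let $\sigma_i$ be the singular values of the map $Z\mapsto AZB$. They satisfy $\sum_i\sigma_i^2=\|A\|^2\|B\|^2$ and $\max_i\sigma_i=\|A\|_{op}\|B\|_{op}$. Put $\gamma=1/(2v\max_i\sigma_i^2)$, and let $N$ be an independent standard Gaussian matrix. Then
$$
\mathbb Ee^{\gamma\|AZB\|^2/2}=\mathbb Ee^{\sqrt\gamma\langle N,AZB\rangle}\le\mathbb Ee^{\gamma v\|A^\top NB^\top\|^2/2}=\prod_i(1-\gamma v\sigma_i^2)^{-1/2}\le e^{\gamma v\sum_i\sigma_i^2}.
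$$
Markov's inequality gives the claim. ∎

We can now assemble the theorem.

**Proof of Theorem 3.1.** By Lemma 4.2, $X$ is good with probability at least $1-3\delta$. Condition on such an $X$. By Lemma 4.5, with conditional probability at least $1-\delta$,
$$
\|\Sigma^{1/2}X^\dagger\Omega\|^2\le c_y\bigl(2q+4\log(1/\delta)\bigr)\|\Sigma^{1/2}X^\dagger\|^2 .
$$
Lemma 4.4 now gives the variance bound.

The matrices $P_\perp\Theta^\star$ and $\Theta_{X^\perp}$ are annihilated by $X$. So Lemma 4.3 gives
$$
\mathsf{Bias}(\Theta_{\ell_2})\le\frac{21s_k}{n}\|\Theta^\star\|^2,\qquad\Xi\le\frac{21s_k}{n}\|\Theta_{X^\perp}\|^2 .
$$
That lemma holds for all $D$ at once, so the dependence of $\Theta$ on the data does no harm. The limit $\Theta$ interpolates by continuity, so (2) applies.

Finally, (1) and the product rule give $\dot\Theta^\top=-\sum_{j=1}^LA_jA_j^\top\Gamma B_j^\top B_j$. We have $\|A_j\|_{op}\|B_j\|_{op}\le\Lambda$, and (5) gives $\|\Gamma\|\le4\sqrt{\lambda_1n\mathcal L}$. Therefore
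$$
\|\Theta_{X^\perp}\|-\|\Theta^{(0)}_{X^\perp}\|\le\int_0^\infty\|\dot\Theta^{(t)}\|\,\mathrm dt\le4L\Lambda^2\sqrt{\lambda_1n}\int_0^\infty\sqrt{\mathcal L(\Theta^{(t)})}\,\mathrm dt ,
$$
which yields the last bound on $\Xi$. ∎

## 5 Proof of Theorem 3.2

Assume the hypotheses of the theorem. With probability at least $1-c\delta$, the matrix $X$ is good, the bounds of Theorem 3.1 hold, and
$$
\|W_1^{(0)}\|_{op}^2\le\tfrac32\alpha^2,\qquad\tfrac12\beta^2I\preceq W_L^{(0)}W_L^{(0)\top}\preceq\tfrac32\beta^2I,\qquad\|\Omega\|^2\le6c_yqn. \tag{6}
$$
The first two claims in (6) are Lemma 4.1 with $A=I_m$, and the third is Lemma 4.5. Call this whole event $\mathcal E$, and define
$$
G=W_L\cdots W_2,\qquad H=W_1W_1^\top-W_1^{(0)}W_1^{(0)\top}.
$$

We use two known invariants of the flow. Since $\Gamma P_\perp=0$, the matrix $W_1P_\perp$ is constant [MTVM21, CL23]. Since (1) gives $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$, each matrix $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ is constant [ACH18, DHL18]. Together they control $G$ from both sides.

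**Lemma 5.1.** *On $\mathcal E$, at any time at which $H\succeq-\eta I$ with $0\le\eta\le3/8$,*
$$
GG^\top\succeq(1-\eta)^{L-2}\frac{\beta^2}{8}I\qquad\text{and}\qquad\|G\|^2\le6q\beta^2+L\|\Theta_X\|^2 .
$$

**Proof.** Put $O_1=I$. Let $2\le j\le L-1$, and suppose that $W_{j-1}W_{j-1}^\top$ differs from its initial value by $O_{j-1}HO_{j-1}^\top$, with $O_{j-1}$ orthogonal. This holds for $j=2$. The second invariant gives $W_j^\top W_j=O_{j-1}(I+H)O_{j-1}^\top$. By polar decomposition, $W_j=O_j(I+H)^{1/2}O_{j-1}^\top$ for an orthogonal $O_j$. Then $W_jW_j^\top-I=O_jHO_j^\top$, so the induction continues.

Set $F=W_LO_{L-1}$ and $F_0=W_L^{(0)}O_{L-1}$. Multiplying the layers, and using the invariant once more, we find that
$$
G=F(I+H)^{(L-2)/2},\qquad F^\top F=F_0^\top F_0+H .
$$
The $q$th largest eigenvalue of $F^\top F$ is thus at least $\beta^2/2-\eta\ge\beta^2/8$. Since $GG^\top\succeq(1-\eta)^{L-2}FF^\top$, the first claim follows.

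The first invariant gives $H\preceq W_1P_XW_1^\top$, so $\|\Theta_X\|^2=\|GW_1P_X\|^2\ge\operatorname{Tr}(GHG^\top)$. Let $e_i$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. Then
$$
\|G\|^2-L\|\Theta_X\|^2\le\sum_i\|Fe_i\|^2(1+h_i)^{L-2}(1-Lh_i).
$$
The terms with $h_i\ge1/L$ are nonpositive. In the others, $(1+h_i)^{L-2}(1-Lh_i)\le e^{-2h_i}\le3$. Also $\|Fe_i\|^2=\|F_0e_i\|^2+h_i$, and at most $q$ of the $h_i$ are positive because $H\preceq F^\top F$. So the sum is at most $3(\|F_0\|^2+q/L)\le6q\beta^2$. ∎

Along the flow, $-\dot{\mathcal L}=\sum_j\|\dot W_j\|^2$. By Cauchy–Schwarz, the weights travel a distance of at most $\sqrt{\mathcal L(\Theta^{(t)})}$ during $[t,t+1]$. In particular, the flow exists for all time.

**Proposition 5.2.** *With probability at least $1-c\delta$, the event $\mathcal E$ occurs and $H\succeq-\frac38I$ at all times.*

Under (a) this is immediate, since $H\succeq-W_1^{(0)}W_1^{(0)\top}\succeq-\frac32\alpha^2I$. Case (b) is proved in Appendix B.

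**Proof of Theorem 3.2.** By (5), $\|\Gamma\|^2\ge2s_k\mathcal L$. So whenever Lemma 5.1 applies,
$$
-\dot{\mathcal L}\ge\|\dot W_1\|^2=\|G^\top\Gamma\|^2\ge(1-\eta)^{L-2}\frac{\beta^2s_k}{4}\,\mathcal L. \tag{7}
$$
On the event of Proposition 5.2, this holds at all times with $\eta=3/8$. The loss then decays exponentially, so the distances traveled in successive unit intervals are summable. Hence the weights converge, and the limit $\Theta$ interpolates.

Let $G_\infty$ be the limit of $G$ when it exists, and zero otherwise. The loss depends on $W_1$ only through $W_1P_X$. Thus $G_\infty$ is a function of $(X,Y,W_1^{(0)}P_X,W_L^{(0)})$. Orthogonal components of an isotropic Gaussian vector are independent. So, given these four matrices, $Z=P_\perp W_1^{(0)\top}$ is $(\alpha^2/m)$-sub-Gaussian.

Put $A=\Sigma^{1/2}P_\perp$. By the first invariant, $\Xi=3\|AZG_\infty^\top\|^2$ when the weights converge. For good $X$, Lemma 4.3 gives $\|A\|_{op}^2\le7s_k/n$. The rank count used in Lemma 4.4 then gives $\|A\|^2\le7ks_k/n+s_k\le8s_k$.

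Apply Lemma 4.5 conditionally on the four matrices, and take a union bound with Proposition 5.2. Since $\log(1/\delta)\le n$, with probability at least $1-c\delta$ we have
$$
\Xi\le\frac{c\alpha^2s_k}{m}\|G_\infty\|^2\le\frac{c\alpha^2s_k}{m}\bigl(6q\beta^2+L\|\Theta_X\|^2\bigr).
$$
By (5) and (6), $\|\Theta_X\|^2=\|P_X\Theta^\star+X^\dagger\Omega\|^2\le2\|\Theta^\star\|^2+cqn/s_k$. This proves (3). ∎

## 6 Proof of Corollary 3.3

For $j<k$ we have $r_j\le k+\varepsilon d\le n/c$, while $r_k=d-k\ge bn$. So $k$ is the index of Definition 2.1, and case (a) of Theorem 3.2 applies. Here $s_k\le\varepsilon d\le n$ and $R_k=d-k\ge d/2$. Using $\alpha^2L\le1$, $\beta=1$ and $m\ge d\ge n$ in (3) gives
$$
\Xi\le c\left(\frac{\varepsilon d\|\Theta^\star\|^2}{n}+\frac{qn}{d}\right).
$$
Adding the bias and variance bounds completes the proof. ∎

## 7 Discussion

We have derived the three terms in the bound of Chatterji and Long from Lemma 4.3, a rank count, and a direct estimate for the low-variance directions. The network enters the proof of Theorem 3.1 only in its last paragraph. The rest applies to any procedure that interpolates.

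Independence of the coordinates of $u$ is used only to establish (4). The same proof therefore works for any design for which (4) holds with high probability.

Two questions about random initialization remain. Case (a) of Theorem 3.2 uses $\|W_1^{(0)}\|_{op}<1$ to keep the middle layers invertible, and we do not know whether convergence at $\alpha=1$ requires a condition like (b). We also do not know whether the factor $L$ in (3) is necessary when $\alpha$ is much larger than $1/\sqrt L$.

## Appendix A: Additional Related Work

### A.1 Benign Overfitting

The split of the spectrum at $k$, and the net argument for the tail Gram matrix, are due to Bartlett, Long, Lugosi and Tsigler [BLLT20]. Tsigler and Bartlett [TB20] work from essentially the events (4), and our estimate of the $n/R_k$ term is the one in these two papers. For the top $k$ directions, [TB20] derives an identity involving the inverse tail Gram matrix and bounds the resulting bias and variance terms one by one. This gives a finer, direction-dependent bound on the bias than Theorem 3.1 requires.

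Lecué and Shang [LS22] give a geometric account of the same split, and [BMR21] surveys the area. Koehler, Zhou, Sutherland and Srebro [KZSS21] bound the risk uniformly over interpolators of bounded norm, using Gaussian comparison inequalities. Barzilai and Shamir [BS26] treat general norms and sub-Gaussian data through the dual problem.

Lemma 4.3 says that $\Sigma$ is dominated by a regularized sample covariance. Besides [ChLe20], comparisons of this kind are standard in the analysis of ridge regression [CDV07]. Our simplification is to read the comparison off (4), and then to use it for the $k/n$ term as well as for the bias.

### A.2 Optimization of Deep Linear Networks

Min, Tarmoun, Vidal and Mallada [MTVM21] used the conserved imbalance between layers to prove convergence for two-layer networks. They also showed that wide random two-layer networks end near $\Theta_{\ell_2}$. Min, Vidal and Mallada [MVM23] extended the convergence analysis to more layers, and the first claim of Lemma 5.1 is an estimate of their type. Aligning consecutive layers by orthogonal matrices follows [ACH18]. Appendix B is the usual argument that weights stay near their initial values when the loss falls quickly, a version of which appears in [CL23].

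## Appendix B: Proof of Proposition 5.2

It remains to treat case (b). For good $X$, taking traces in (4) gives $\|X\|^2\le\frac32ns_0$. Apply Lemma 4.5 to $X\Theta^{(0)}=XW_1^{(0)\top}W_L^{(0)\top}$, conditionally on $X$ and $W_L^{(0)}$, and bound $\|Y\|$ using (5) and (6). With probability at least $1-c\delta$, the event $\mathcal E$ occurs and
$$
\mathcal L(\Theta^{(0)})\le c_1n\left(\lambda_1\|\Theta^\star\|^2+q+\frac{\alpha^2\beta^2qs_0\log(1/\delta)}{m}\right)<\frac{\beta^2s_k}{(36L)^2}.
$$
Here $c_1$ is a constant, and the last step holds when the constant in (b) is large enough.

Let $\Delta=W_1-W_1^{(0)}$. By (6),
$$
H\succeq W_1^{(0)}\Delta^\top+\Delta W_1^{(0)\top}\succeq-3\|\Delta\|I .
$$
Suppose that $\|\Delta\|$ first reaches $1/(6L)$ at time $\tau$. Before $\tau$ the loss is positive, since the flow is stationary at zero loss. Also, (7) holds there with $\eta=1/(2L)$, for which $(1-\eta)^{L-2}\ge1/2$. Hence
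$$
-\dot{\mathcal L}\ge\|\dot W_1\|^2\ge\tfrac13\beta\sqrt{s_k\mathcal L}\,\|\dot W_1\| .
$$
Dividing by $\sqrt{\mathcal L}$ and integrating gives
$$
\|\Delta^{(\tau)}\|\le\frac{6\sqrt{\mathcal L(\Theta^{(0)})}}{\beta\sqrt{s_k}}<\frac1{6L},
$$
a contradiction. So $H\succeq-\frac1{2L}I\succeq-\frac38I$ at all times. ∎
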